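# Robustly Complete Abstraction-Based Output-Feedback Control, with Tight Size Bounds under an Interior Ball Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output-feedback control of plants with a bounded state space in $\mathbb R^d$, $d\ge2$, against specifications in linear temporal logic (LTL) over unobservable state predicates. The synthesis method of Schmuck and Zareian is complete relative to a given finite abstraction. We obtain completeness relative to the plant: our abstraction yields a controller whenever some controller, of arbitrary memory, tolerates an extra disturbance of size $\varepsilon$. For plants whose successor sets are unions of balls of a fixed positive radius, we prove two quantitative results. (I) The abstraction needs only $O(\varepsilon^{-(d+1)/2})$ states, whereas a grid has order $\varepsilon^{-d}$. The controller needs $O(\varepsilon^{-(d+1)/2}\log(1/\varepsilon))$ bits of memory for a fixed LTL formula, and $O(\varepsilon^{-(d-1)/2})$ bits if the formula has a deterministic Büchi automaton. (II) All three rates are optimal in the worst case, already for uniformly Lipschitz plants with two input values and at most five output values. The memory lower bounds hold for every controller, however it is designed.

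## I. Introduction

Abstraction-based control design replaces a continuous plant by a finite model, solves a game on that model, and applies the resulting strategy to the plant. When the state cannot be measured, there are two main ways to proceed. One can build an observer before abstracting [1], [2], which requires structure in the dynamics and the sensor. Or one can abstract first and solve a game with partial observation [3], [4], [5].

We take the second route, in the setting of Schmuck and Zareian [5]. They allow LTL specifications over predicates that the sensor does not reveal. They prove that abstract controllers refine soundly [5, Thm. 1] and give a sound and complete synthesis procedure for the finite abstraction [5, Thm. 3]. If that procedure fails, nothing follows about the plant.

Consider their example of a robot that senses only the color of the floor and has to shuttle between two stations without hitting obstacles. Suppose the task can be solved with a margin $\varepsilon$ against extra disturbances. How large must an abstraction be to find a solution, and how much must the robot remember? For state feedback, Liu [6] showed that a sufficiently fine grid finds a solution. Carrying this over to output feedback gives a controller that tracks sets of grid cells. If the state is the planar position, this takes order $\varepsilon^{-2}$ bits. We show that, for disturbances ranging over a disc, $O(\varepsilon^{-1/2})$ bits suffice.

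In general, we address two tasks:

(I) construct small abstractions and controllers that succeed whenever the plant can be controlled with margin $\varepsilon$, and

(II) determine how small they can be.

For (I), Sec. III introduces abstractions with overlapping cells and proves that they are sound and complete up to the margin. Sec. IV constructs them for all bounded plants. They are smaller than grids if the plant is *$r$-round* for some $r>0$, meaning that every successor set is a union of balls of radius $r$. This covers $x^+\in f(x,u)+r\mathbb B$ for arbitrary $f$, and sampled smooth systems with a ball of disturbances. Sec. V proves the main synthesis theorem, and Sec. VI settles (II). For a fixed dimension $d\ge2$, bounding cube, radius $r>0$ and formula, the rates as $\varepsilon\to0$ are as follows.

| | Grid and determinization | This paper |
|---|---|---|
| Abstract states | $O(\varepsilon^{-d})$ | $\Theta(\varepsilon^{-(d+1)/2})$ |
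| Memory bits, LTL | $O(\varepsilon^{-d}\log\frac1\varepsilon)$ | $\Theta(\varepsilon^{-(d+1)/2}\log\frac1\varepsilon)$ |
| Memory bits, deterministic Büchi | $O(\varepsilon^{-d})$ | $\Theta(\varepsilon^{-(d-1)/2})$ |

Here $\Theta$ refers to the worst case over plants. The first two rates are attained for the formula $\Diamond\Box p$, and the third for $\Box p$. Plants that are not round, such as those with an additive box disturbance, are covered by our completeness theorem at the grid rates.

## II. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, and $B(c,r)=c+r\mathbb B$. Further, $[a;b]=[a,b]\cap\mathbb Z$, and $\rightrightarrows$ denotes a set-valued map. Throughout, $d\ge2$. In the theorems, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$.

**Systems.** Let $\mathtt{AP}$ be a finite set of propositions and $\Lambda=2^{\mathtt{AP}}$. A *system* $S=(X,X_0,U,F,Y,H,P)$ has states $X\subseteq\mathbb R^d$, initial states $X_0\subseteq X$, and non-empty sets $U$ and $Y$ of inputs and outputs. Its transition, output and predicate maps are
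$$F:X\times U\rightrightarrows X,\qquad H:X\rightrightarrows Y,\qquad P:X\times U\rightrightarrows\Lambda .$$
The maps $H$ and $P$ have non-empty values, and $P$ combines the input and state predicate maps of [5]. We assume no continuity, and $U$ and $Y$ may be infinite.

The *perturbed system* $S_\varepsilon$ is obtained by replacing $F$ with
$$F_\varepsilon(x,u)=(F(x,u)+\varepsilon\mathbb B)\cap X .$$
We call $S$ *$r$-round* if each $F(x,u)$ is a possibly empty union of closed balls of radius $r$. Every system is $0$-round.

**Specifications.** A specification is an LTL formula $\psi$ over $\mathtt{AP}$. It has a universal co-Büchi automaton (UCA) with $2^{O(|\psi|)}$ states [7]. Read as a non-deterministic Büchi automaton, the UCA accepts exactly the words that violate $\psi$. Some formulas, including all safety and reachability properties and the robot task above, are also recognized by a deterministic Büchi automaton (DBA). We take these automata to be complete: every state has a successor on every letter.

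**Trace Semantics.** Let $\sigma=y_0u_0y_1u_1\ldots\in(YU)^\omega$. A *path over $\sigma$* is a sequence $x_0\lambda_0x_1\lambda_1\ldots$, either infinite or ending in a state, with
$$x_0\in X_0,\quad y_t\in H(x_t),\quad\lambda_t\in P(x_t,u_t),\quad x_{t+1}\in F(x_t,u_t).$$
The path is *bad* if it ends in a state $x_t$ with $F(x_t,u_t)=\emptyset$, or if it is infinite and $\lambda_0\lambda_1\ldots\not\models\psi$. The set of all $\sigma$ that have a bad path is $\operatorname{Bad}(S,\psi)$.

**Control Strategies.** A *controller* is a map $\mathcal C:Y^+\to U$. Its *plays* are the sequences $\sigma$ with $u_t=\mathcal C(y_0\ldots y_t)$ for all $t$. It has *$M$ memory states*, or $\log_2M$ bits, if it is computed by a deterministic Mealy machine with $M$ states that reads $y_t$ and emits $u_t$.

**Control Problem.** The set $\mathcal W(S,\psi)$ consists of the controllers that have no play in $\operatorname{Bad}(S,\psi)$. This is the solution concept of [5]: the closed loop never blocks, and all its predicate sequences satisfy $\psi$. The problem is *solvable with margin $\varepsilon$* if $\mathcal W(S_\varepsilon,\psi)\ne\emptyset$.

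## III. Sound and Robustly Complete Abstraction-Based Output-Feedback Control

Our cells will be large. We therefore place outputs and predicates on transitions, so that the output, the predicate and the successor in one step all come from the same point of a cell.

**Abstractions.**

**Definition 1.** An *abstraction* $\widehat S=(\widehat X,\widehat x_0,\widehat F,\operatorname{Blk})$ consists of a finite set $\widehat X$, a state $\widehat x_0\in\widehat X$, a map $\widehat F:\widehat X\times Y\times U\times\Lambda\rightrightarrows\widehat X$, and a set $\operatorname{Blk}\subseteq\widehat X\times Y\times U$. A path over $\sigma$ is a sequence $\widehat x_0\lambda_0\widehat x_1\ldots$ with $\widehat x_{t+1}\in\widehat F(\widehat x_t,y_t,u_t,\lambda_t)$. It is bad if it ends in $\widehat x_t$ with $(\widehat x_t,y_t,u_t)\in\operatorname{Blk}$, or if it is infinite and violates $\psi$. The sets $\operatorname{Bad}(\widehat S,\psi)$ and $\mathcal W(\widehat S,\psi)$ are defined as for systems.

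**Definition 2.** An *$\varepsilon$-cover* of $S$ consists of a finite set $A$, cells $[a]\subseteq X$ for $a\in A$, and a map $\operatorname{Cov}:X\times U\rightrightarrows A$ such that, for all $x$ and $u$,
$$F(x,u)\subseteq\bigcup_{a\in\operatorname{Cov}(x,u)}[a]\subseteq F_\varepsilon(x,u).\tag{1}$$
Its *knowledge family* $\mathcal K\subseteq2^A$ consists of all unions of sets $\operatorname{Cov}(x,u)$, including the empty union. The *induced abstraction* has $\widehat X=A\cup\{\widehat x_0\}$, with a new state $\widehat x_0$ whose cell is $X_0$, and
$$\widehat F(\widehat x,y,u,\lambda)=\bigcup\{\operatorname{Cov}(x,u)\mid x\in[\widehat x],\ y\in H(x),\ \lambda\in P(x,u)\}.$$
Moreover, $(\widehat x,y,u)\in\operatorname{Blk}$ iff some $x\in[\widehat x]$ satisfies $y\in H(x)$ and $F(x,u)=\emptyset$.

A feedback refinement relation [8], [5, Def. 1] makes *every* cell that meets $F(x,u)$ a successor. Condition (1) asks only for enough cells to cover $F(x,u)$. This suffices because the controller never has to identify the current cell.

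**Controller Refinement.** The next theorem is an output-feedback form of Liu's argument [6], which places an abstraction between a system and its perturbation.

**Theorem 1.** *If $\widehat S$ is induced by an $\varepsilon$-cover of $S$, then for every $\psi$,*
$$\mathcal W(S_\varepsilon,\psi)\subseteq\mathcal W(\widehat S,\psi)\subseteq\mathcal W(S,\psi).$$

*Proof.* We show $\operatorname{Bad}(S,\psi)\subseteq\operatorname{Bad}(\widehat S,\psi)\subseteq\operatorname{Bad}(S_\varepsilon,\psi)$.

Take a bad path $x_0\lambda_0x_1\ldots$ of $S$ over $\sigma$. We have $x_0\in[\widehat x_0]$. By (1), we can choose $\widehat x_{t+1}\in\operatorname{Cov}(x_t,u_t)$ with $x_{t+1}\in[\widehat x_{t+1}]$. This gives a path of $\widehat S$ over $\sigma$ with the same predicates. If the original path blocks at $x_t$, then $(\widehat x_t,y_t,u_t)\in\operatorname{Blk}$. So the abstract path is bad.

Now take a bad path of $\widehat S$ over $\sigma$. For each $t$, choose a point $x_t\in[\widehat x_t]$ that witnesses the transition at time $t$ or, at the last state of a finite path, witnesses membership in $\operatorname{Blk}$. Then $x_0\in X_0$, the outputs and predicates agree, and $\widehat x_{t+1}\in\operatorname{Cov}(x_t,u_t)$. By (1), $x_{t+1}\in[\widehat x_{t+1}]\subseteq F_\varepsilon(x_t,u_t)$. Since $F_\varepsilon(x,u)$ is empty whenever $F(x,u)$ is, this is a bad path of $S_\varepsilon$. ∎

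## IV. Constructing Small Finite Abstractions

Let $S$ be $r$-round with $X\subseteq[0,R]^d$, where $0\le r\le R$ and $0<\varepsilon\le R$. Put $\rho=\max\{r,\varepsilon\}$ and
$$n=\Big(\frac R\rho\Big)^d\Big(\frac\rho\varepsilon\Big)^{(d-1)/2},\qquad N=\Big(\frac R\rho\Big)^d\Big(\frac\rho\varepsilon\Big)^{(d+1)/2}.\tag{2}$$

**Theorem 2.** *Under these assumptions, $S$ has an $\varepsilon$-cover with $|A|=O(N)$ and $|\mathcal K|\le2^{O(n)}$.*

**Cells.** Suppose $\varepsilon<r$, and rescale so that $r=1$. Every radius of a unit ball crosses one of a coarse family of hyperplanes. Moving the crossing point by $\sqrt\varepsilon$ lengthens the route from the center to the boundary by only $O(\varepsilon)$. So it is enough to use balls centered on a $\sqrt\varepsilon$-lattice within these hyperplanes.

Formally, let $\eta=1/(6d\lceil2/\sqrt\varepsilon\rceil)$ and $J=\eta^{-2}\in\mathbb N$. Define
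$$Z=\{z\in\eta\mathbb Z^d\cap[0,R]^d\mid\text{some coordinate of }z\text{ lies in }\tfrac1{6d}\mathbb Z\},$$
$$A=Z\times[0;J],\qquad[(z,j)]=X\cap B(z,\,1+\varepsilon-\eta\sqrt j).$$
For $c\in\mathbb R^d$, put $A_c=\{(z,j)\in A: |z-c|\le\eta\sqrt j\}$. The following lemmas are proved in App. A.

**Lemma 1.** *If $B(c,1)\subseteq X$, then $B(c,1)\subseteq\bigcup_{a\in A_c}[a]\subseteq B(c,1+\varepsilon)$.*

**Lemma 2.** *We have $|Z|=O(n)$. As $C$ ranges over all subsets of $\mathbb R^d$, there are at most $2^{O(n)}$ distinct sets $\bigcup_{c\in C}A_c$.*

*Proof of Thm. 2.* If $r\le\varepsilon$, cover $X$ by a grid of cubes of diameter $\varepsilon$, intersected with $X$. Let $\operatorname{Cov}(x,u)$ consist of the cells that meet $F(x,u)$. Then (1) holds, $|A|=O((R/\varepsilon)^d)$ and $|\mathcal K|\le2^{|A|}$. This is the claim, because here $n=N=(R/\varepsilon)^d$.

If $\varepsilon<r$, rescaling leaves $n$ and $N$ unchanged. Use the cells above, with
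$$\operatorname{Cov}(x,u)=\bigcup\{A_c\mid B(c,1)\subseteq F(x,u)\}.$$
Roundness and Lem. 1 give (1). Lem. 2 bounds $|\mathcal K|$, and $|A|=|Z|(J+1)=O(n/\varepsilon)=O(N)$. ∎

**Sampled Control Systems.** Roundness also holds for sampled nonlinear dynamics. Interior ball properties of attainable sets are known from Cannarsa and Frankowska [9]. App. B gives a direct proof of the version we need.

**Proposition 1.** *Let $\tau,\bar w,L_1,L_2>0$. Suppose each $f(\cdot,u):\mathbb R^d\to\mathbb R^d$ has a derivative that is bounded by $L_1$ and is $L_2$-Lipschitz. Let $\operatorname{Reach}(x,u)$ be the set of values $\xi(\tau)$ of solutions of*
$$\dot\xi\in f(\xi,u)+\bar w\mathbb B,\qquad\xi(0)=x.$$
*Then $\operatorname{Reach}(x,u)$ is a union of closed balls of radius $\alpha\tau\bar wK^{-3}$, where $K=e^{L_1\tau}$ and $\alpha=\min\{1/2,\ 1/(8L_2\bar w\tau^2K^4)\}$.*

To apply Thm. 2, set $F=\operatorname{Reach}$ on a bounded operating region and $F=\emptyset$ outside it. If $f$ is bounded on that region uniformly in $u$, the region and its successor sets fit into a cube $X$.

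**Computing the Abstraction.** Suppose $U$ and $Y$ are finite, $r,R,\varepsilon$ are rational, and $S$ is a fixed system whose sets and maps are semialgebraic over $\mathbb Q$. Membership in $\widehat F$ and $\operatorname{Blk}$ is then expressed by finitely many fixed first-order formulas over the reals. Their free variables are $\varepsilon$, $\eta$ and the cell parameters. After eliminating quantifiers once, we can compute $\widehat S$ in time polynomial in $1/\varepsilon$ and the bit length of $\varepsilon$. The size bounds in this paper need no such assumption.

## V. Output-Feedback Controller Synthesis for State-Based Specifications

### A. Preliminaries

We use three published results.

- A non-deterministic Büchi automaton with $s$ states has an equivalent deterministic parity automaton with at most $2s^ss!$ states and $2s$ priorities. It can be built in time polynomial in this bound and the alphabet size [10].
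- Finite parity games are positionally determined [11].
- Parity games with $v$ vertices and at most $\log_2v$ priorities can be solved in time polynomial in $v$ [12].

A positional winning strategy is obtained from a solver by fixing one outgoing edge at a time.

**Lemma 3.** *Suppose a deterministic parity automaton over $Y\times U$ with $M$ states recognizes the complement of $\operatorname{Bad}(\widehat S,\psi)$. If $\mathcal W(\widehat S,\psi)$ is non-empty, it contains a controller with at most $M$ memory states.*

*Proof.* Consider the game in which, from an automaton state, the environment picks $y$, the controller picks $u$, and the automaton moves. The controller wins this game iff $\mathcal W(\widehat S,\psi)\ne\emptyset$. The game is finite once we identify outputs that offer the same set of successor states. A positional winning strategy selects $u$ from the automaton state and $y$. This is a Mealy machine on the states of the automaton. ∎

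### B. Output-Feedback Controller Synthesis

The following is our main result.

**Theorem 3.** *Let $S$ be $r$-round with $X\subseteq[0,R]^d$, $0\le r\le R$ and $0<\varepsilon\le R$, and let $n,N$ be as in (2). If $\mathcal W(S_\varepsilon,\psi)\ne\emptyset$, then $\mathcal W(S,\psi)$ contains a controller with at most $M$ memory states, where*

(i) *$M=2^{O(|Q|N\log(2|Q|N))}$ if $\psi$ has a UCA with state set $Q$;*

(ii) *$M=2^{O(|Q|n)}$ if $\psi$ has a DBA with state set $Q$.*

*Suppose further that $U$ and $Y$ are finite, and that the automaton and the abstraction from Thm. 2 are given. Then one can, in time polynomial in $M|U||Y||\Lambda|$ and the size of the abstraction, either compute such a controller or correctly report that $\mathcal W(S_\varepsilon,\psi)=\emptyset$.*

*Proof.* Let $\widehat S$ be induced by the cover of Thm. 2. By Thm. 1 and Lem. 3, the memory bounds follow if the complement of $\operatorname{Bad}(\widehat S,\psi)$ has a deterministic parity automaton with at most $M$ states. Write $\delta$ for the transition map of the automaton for $\psi$, and $\mathcal F$ for its Büchi set.

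(i) We use the product of [5, Def. 3], adapted to labeled transitions. Its states are $(\widehat X\times Q)\cup\{\bot\}$, and it starts in $\widehat x_0$ paired with an initial state of the UCA. On $(y,u)$ it has these transitions:

- from $(\widehat x,q)$ to $(\widehat x',q')$ if $\widehat x'\in\widehat F(\widehat x,y,u,\lambda)$ and $q'\in\delta(q,\lambda)$ for some $\lambda$;
- from $(\widehat x,q)$ to $\bot$ if $(\widehat x,y,u)\in\operatorname{Blk}$;
- from $\bot$ to $\bot$.

Since the UCA is complete, every abstract path lifts to the product. With Büchi set $(\widehat X\times\mathcal F)\cup\{\bot\}$, the product therefore accepts exactly $\operatorname{Bad}(\widehat S,\psi)$. Identifying letters that induce the same transitions makes its alphabet finite. It has $s=|\widehat X||Q|+1$ states. Determinizing and complementing gives $2^{O(s\log s)}$ states.

(ii) We use the breakpoint construction [13] and count its reachable states. For $T\subseteq\widehat X\times Q$ and a letter $(y,u)$, put
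$$\operatorname{Post}(T)=\{(\widehat x',\delta(q,\lambda))\mid(\widehat x,q)\in T,\ \lambda\in\Lambda,\ \widehat x'\in\widehat F(\widehat x,y,u,\lambda)\}.$$
States are pairs $(T,O)$ with $O\subseteq T$, starting from $(\{(\widehat x_0,q_0)\},\emptyset)$, where $q_0$ is the initial state of the DBA. If some $(\widehat x,q)\in T$ has $(\widehat x,y,u)\in\operatorname{Blk}$, the automaton enters a rejecting sink. Otherwise it moves to
$$T'=\operatorname{Post}(T),\qquad O'=\begin{cases}\operatorname{Post}(O)\setminus(\widehat X\times\mathcal F)&\text{if }O\ne\emptyset,\\ T'\setminus(\widehat X\times\mathcal F)&\text{if }O=\emptyset.\end{cases}$$
It accepts if $O=\emptyset$ infinitely often.

The sink is reached iff there is a finite bad path. Suppose it is not reached. If the DBA run along some infinite path eventually avoids $\mathcal F$, then after any later time with $O=\emptyset$ this path enters $O$ and stays there. So the word is rejected. Conversely, if $O\ne\emptyset$ from some time on, König's lemma yields an infinite path that eventually stays in $O$, and this path is bad. Hence the automaton recognizes the complement of $\operatorname{Bad}(\widehat S,\psi)$.

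For each $q$, the set $\{a\mid(a,q)\in\operatorname{Post}(T)\}$ is a union of sets $\operatorname{Cov}(x,u)$, so it belongs to $\mathcal K$. Removing $\widehat X\times\mathcal F$ only replaces some of these sets by $\emptyset\in\mathcal K$. Thus at most $|\mathcal K|^{2|Q|}+2\le2^{O(|Q|n)}$ states are reachable.

For the algorithm, build the reachable part of the automaton and solve the game of Lem. 3. In case (i), padding the game to at least $2^{2s}$ vertices makes [12] applicable. In case (ii), there are two priorities. If the controller loses, then $\mathcal W(\widehat S,\psi)=\emptyset$, and Thm. 1 gives $\mathcal W(S_\varepsilon,\psi)=\emptyset$. ∎

## VI. Optimality of the Bounds

**Theorem 4.** *Fix $d\ge2$ and $\psi\in\{\Box p,\Diamond\Box p\}$. For every sufficiently small $\varepsilon>0$ there is a system $S$ with $\mathcal W(S_\varepsilon,\psi)\neq\emptyset$ and the following properties. It has $X=[-2,3]^d$, $|U|=2$, $|Y|\le5$, single-valued maps $H$ and $P$, a single state proposition $p$, and*
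$$F(x,u)=f(x,u)+\mathbb B,$$
*where $f(\cdot,u)$ is Lipschitz with an absolute constant. Moreover:*

(i) *If $\psi=\Box p$, every controller in $\mathcal W(S,\psi)$ needs $2^{\Omega(\varepsilon^{-(d-1)/2})}$ memory states.*

(ii) *If $\psi=\Diamond\Box p$, every controller in $\mathcal W(S,\psi)$ needs $2^{\Omega(\varepsilon^{-(d+1)/2}\log(1/\varepsilon))}$ memory states.*

(iii) *If $\psi=\Diamond\Box p$, every abstraction $\widehat S$ with $\emptyset\ne\mathcal W(\widehat S,\psi)\subseteq\mathcal W(S,\psi)$ has $\Omega(\varepsilon^{-(d+1)/2})$ states.*

These bounds match Thms. 2 and 3 for $r=1$ and $R=5$. To prove them, we embed finite graphs into plants. A horizontal layer has room for order $\varepsilon^{-(d-1)/2}$ ball tips that remain distinguishable under perturbation, and order $\varepsilon^{-1}$ layers can be stacked. The disturbance can push the state to a lower layer, but only finitely often.

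**Definition 3.** A *layered graph* with $L$ layers consists of a finite set $V$, edges $E\subseteq V\times Y\times V$, and a subset of *bad* edges. For each layer $k\in[1;L]$ and input $u\in U=\{0,1\}$, it also specifies which edges are *open for $(k,u)$*. It is *thin* if every vertex has at most $8$ outgoing edges, and some function $V\to\mathbb N$ takes each value at most $10$ times and changes by at most $1$ along each edge.

**Lemma 4.** *Let $\Delta=8\varepsilon\le1/256$ and $\nu=\lfloor1/(3\sqrt\Delta)\rfloor^{d-1}$. Take a thin layered graph with $E\neq\emptyset$, $|V|\le\nu$ and $L\le1/\Delta$. Then there are maps $F,H,P$ on $X=[-2,3]^d$ of the form in Thm. 4, a function $\operatorname{lev}:X\to\mathbb N$, and disjoint balls $G(e,k)\subseteq X$ with centers $g(e,k)$, for $e\in E$ and $k\in[1;L]$, called gates, such that:*

(a) *On $G(e,k)$, the output is the letter of $e$ and $\operatorname{lev}=k$. The proposition $p$ fails exactly on the gates of bad edges.*

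(b) *If $e$ is open for $(k,u)$ and $e'$ starts where $e$ ends, then $g(e',k)\in F(g(e,k),u)$.*

(c) *Let $x'\in F_\varepsilon(x,u)$. Then $\operatorname{lev}(x')\le\operatorname{lev}(x)$. If both levels equal $k\ge1$, then $x\in G(e,k)$ for an edge $e$ that is open for $(k,u)$. If in addition $x'\in G(e',k)$, then $e'$ starts where $e$ ends.*

App. C proves the lemma, and App. D proves the theorem. For (i), one layer forces the controller to act as a delay line. For (ii), every layer forces it to remember a separate permutation.

## VII. Related Work

The closest work is that of Schmuck and Zareian [5] and of Liu [6]. The control problem and the product automaton come from [5], whose completeness result concerns the abstract problem. Robust completeness comes from [6], which treats state feedback, also under small measurement errors, and leaves complexity aside. It was extended to sampled-data systems in [14]. Thm. 1 adapts the idea to arbitrary sensors. Our main contributions are the cover of Thm. 2, the resulting bounds of Thm. 3, and their optimality.

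Majumdar, Ozay and Schmuck [3] treat specifications over observables, with completeness relative to the existence of a suitable finite abstraction. Khaled, Zhang and Zamani [4] develop refinement relations and several synthesis methods for output feedback. Overlapping cells and alternatives to feedback refinement relations are studied in [15]. We know of no earlier bounds for general round plants that improve the grid exponents in Sec. I.

Several techniques have classical sources. The exponent $(d-1)/2$ and the use of $\sqrt\varepsilon$-nets go back to the entropy estimates for convex sets of Dudley [16] and Bronshtein [17]. Lem. 2 is a discrete estimate of the same kind. The use of strong convexity to absorb second-order errors in Prop. 1 is in the spirit of Polyak [18]. Exponential costs of partial observation go back to Reif [19], and permutation arguments for factorial lower bounds on $\omega$-automata to Michel [20]. Thm. 4 shows how much of this finite-state complexity fits into a plant with a fixed disturbance ball and margin $\varepsilon$.

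## References

[1] O. Mickelin, N. Ozay, R. M. Murray. Synthesis of correct-by-construction control protocols for hybrid systems using partial state information. ACC, 2014.

[2] S. Haesaert, A. Abate, P. M. J. Van den Hof. Correct-by-design output feedback of LTI systems. CDC, 2015.

[3] R. Majumdar, N. Ozay, A.-K. Schmuck. On abstraction-based controller design with output feedback. HSCC, 2020.

[4] M. Khaled, K. Zhang, M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848.

[5] A.-K. Schmuck, M. Zareian. Abstraction-based output-feedback control with state-based specifications. arXiv:2104.10974.

[6] J. Liu. Robust abstractions for control synthesis: robustness equals realizability for linear-time properties. arXiv:1803.01387.

[7] O. Kupferman, M. Y. Vardi. Safraless decision procedures. FOCS, 2005.

[8] G. Reissig, A. Weber, M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. IEEE Trans. Automat. Control 62, 2017.

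[9] P. Cannarsa, H. Frankowska. Interior sphere property of attainable sets and time optimal control problems. ESAIM: COCV 12, 350–370, 2006.

[10] N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. Log. Methods Comput. Sci. 3(3), 2007.

[11] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. FOCS, 1991.

[12] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. STOC, 2017.

[13] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. Theoret. Comput. Sci. 32, 1984.

[14] J. Liu. Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications. arXiv:1903.06368.

[15] J. Calbert, A. Girard, R. M. Jungers. Characterizing simulation relations through control architectures in abstraction-based control. arXiv:2410.06083.

[16] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 1974.

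[17] E. M. Bronshtein. ε-entropy of convex sets and functions. Siberian Math. J. 17, 1976.

[18] B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. Set-Valued Anal. 9, 2001.

[19] J. H. Reif. The complexity of two-player games of incomplete information. J. Comput. System Sci. 29, 1984.

[20] M. Michel. Complementation is more difficult with automata on infinite words. Manuscript, CNET, Paris, 1988.

## Appendix

### A. Proofs of Lem. 1 and Lem. 2

Here $\varepsilon<r=1\le R$ and $\eta\le\sqrt\varepsilon/(12d)$.

*Proof of Lem. 1.* The second inclusion is the triangle inequality. For the first, fix a unit vector $v$. We find one cell from $A_c$ that contains the segment from $c$ to $c+v$.

As $s$ ranges over $[1/6,1/3]$, some coordinate of $c+sv$ sweeps an interval of length at least $1/(6d)$. Fix $s$ for which this coordinate lies in $\frac1{6d}\mathbb Z$. Round the other coordinates down to multiples of $\eta$. This gives $z=c+sv+e\in Z$ with $|e|\le\eta\sqrt d\le1/12$. Hence $1/12\le|z-c|\le5/12$.

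Put $j=\lceil|z-c|^2/\eta^2\rceil\le J$. Then $(z,j)\in A_c$, and
$$\eta\sqrt j\le\sqrt{|z-c|^2+\eta^2}\le|z-c|+6\eta^2 .$$
For vectors $a\ne0$ and $b$ we have $|a+b|\le|a|+a\cdot b/|a|+|b|^2/(2|a|)$. Apply this to $z-c=sv+e$ and to $c+v-z=(1-s)v-e$. The linear terms cancel, so
$$|z-c|+|c+v-z|\le1+|e|^2\Big(\frac1{2s}+\frac1{2(1-s)}\Big)\le1+4d\eta^2 .$$
It follows that
$$|c+v-z|+\eta\sqrt j\le1+(4d+6)\eta^2\le1+\varepsilon,\qquad|c-z|+\eta\sqrt j\le\tfrac56+6\eta^2\le1+\varepsilon .$$
So $B(z,1+\varepsilon-\eta\sqrt j)$ contains both endpoints, and therefore the segment. The segment also lies in $X$. ∎

*Proof of Lem. 2.* Let $T=\lfloor R/\eta\rfloor$. Then $1/\eta\le T=O(R/\sqrt\varepsilon)$. The set $Z$ is a union of at most $d(6dR+1)(T+1)^{d-2}$ axis-parallel lattice lines with $T+1$ points each. The number of lines times $T+1$ is $O(n)$, which bounds $|Z|$.

We have $\bigcup_{c\in C}A_c=\{(z,j)\in A\mid j\ge\gamma(z)\}$, where
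$$\gamma(z)=\min\big(\{J+1\}\cup\{\lceil|z-c|^2/\eta^2\rceil: c\in C\}\big).$$
It suffices to show that $\gamma$ has at most $2^{15T}$ possible restrictions to one line $z_0,\ldots,z_T$. Write $\gamma_i=\gamma(z_i)$.

Suppose $\gamma_i\le J$. Choose $c$ attaining the minimum at $z_i$, and put $q_l=|z_l-c|^2/\eta^2$. Then $q_i\le\gamma_i$ and $\gamma_{i\pm1}\le q_{i\pm1}+1$. Moreover, $q_{i+1}-2q_i+q_{i-1}=2$ and $q_{i\pm1}\le(\sqrt{q_i}+1)^2$. Hence, wherever the indices exist,
$$\gamma_{i+1}-2\gamma_i+\gamma_{i-1}\le4,\qquad\gamma_{i\pm1}-\gamma_i\le2/\eta+2\le4T.$$
Both inequalities also hold if $\gamma_i$ has the maximal value $J+1$.

Consequently $(\gamma_{i+1}-\gamma_i-4i)_{i=0}^{T-1}$ is a non-increasing sequence in $[-8T;4T]$. There are $\binom{13T}T\le2^{13T}$ such sequences. There are at most $J+2\le T^2+2\le2^{2T}$ choices of $\gamma_0$. Together these data determine the restriction. ∎

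### B. Proof of Prop. 1

Fix a solution $\xi$, with measurable disturbance $w:[0,\tau]\to\bar w\mathbb B$. Let $\Phi(t)$ be the transition matrix from time $t$ to time $\tau$ of the linearization along $\xi$. Its singular values lie in $[1/K,K]$. Define the compact convex set
$$\mathcal E=\Big\{\int_0^\tau\Phi v\,dt\ \Big|\ v:[0,\tau]\to\bar w\mathbb B\text{ measurable}\Big\},$$
and let $e_0=\int_0^\tau\Phi w\,dt\in\mathcal E$.

**Step 1: $\mathcal E$ is a union of balls of radius $\tau\bar wK^{-3}$.** Let $G=\Phi(t)^\top$, $a\ne0$ and $b\perp a$. The second derivative of $a\mapsto|Ga|$ in direction $b$ is
$$\operatorname{dist}(Gb,\mathbb RGa)^2/|Ga|\ge K^{-3}|b|^2/|a|.$$
That of $a\mapsto|a|$ is $|b|^2/|a|$, and both Hessians annihilate $a$. So $|Ga|-K^{-3}|a|$ is convex and positively homogeneous. The support function of $\mathcal E$ is $\bar w\int_0^\tau|\Phi^\top a|\,dt$. Subtracting $\tau\bar wK^{-3}|a|$ therefore leaves the support function of a compact convex set $\mathcal E'$. Thus $\mathcal E=\mathcal E'+\tau\bar wK^{-3}\mathbb B$.

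**Step 2: $\xi(\tau)+\alpha(\mathcal E-e_0)\subseteq\operatorname{Reach}(x,u)$.** Fix $v$ as in the definition of $\mathcal E$, and put $D=\int_0^\tau|v-w|^2dt$. We may assume $D>0$. With $\kappa=1/(4\bar wK)$ and $z\in\mathbb B$, define
$$w_z=(1-\alpha)w+\alpha v+\alpha\kappa|v-w|^2\,\Phi^{-1}z .$$
Since $\alpha\le1/2$, we have $|(1-\alpha)w+\alpha v|^2\le\bar w^2-\alpha|v-w|^2/2$. So the sum of the first two terms has norm at most $\bar w-\alpha|v-w|^2/(4\bar w)$. The third has norm at most $\alpha|v-w|^2/(4\bar w)$. Hence $|w_z|\le\bar w$ and $|w_z-w|\le2\alpha|v-w|$.

Let $\xi_z$ be the solution from $x$ with disturbance $w_z$. The inequalities of Grönwall and Cauchy–Schwarz give $|\xi_z(t)-\xi(t)|\le2\alpha K\sqrt{\tau D}$. By variation of constants,
$$\xi_z(\tau)-\xi(\tau)=\alpha\int_0^\tau\Phi(v-w)\,dt+\alpha\kappa Dz+\zeta(z),$$
where the remainder $\zeta$ is continuous in $z$ and
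$$|\zeta(z)|\le\tau K\cdot\tfrac{L_2}2\cdot4\alpha^2K^2\tau D\le\alpha\kappa D .$$
By Brouwer's theorem, $z\mapsto-\zeta(z)/(\alpha\kappa D)$ has a fixed point in $\mathbb B$. At this point the last two terms cancel, which proves Step 2.

By Step 1, $e_0$ lies in a ball of radius $\tau\bar wK^{-3}$ inside $\mathcal E$. By Step 2, $\xi(\tau)$ lies in a ball of radius $\alpha\tau\bar wK^{-3}$ inside $\operatorname{Reach}(x,u)$. ∎

### C. Proof of Lem. 4

Write $x=(\theta,h)\in\mathbb R^{d-1}\times\mathbb R$.

**Placement.** Sort $V$ by the function that witnesses thinness. The endpoints of an edge are then at most $19$ places apart. Take a cubical grid of $\nu$ points with spacing $3\sqrt\Delta$ in $[0,1]^{d-1}$. Place the vertices, in sorted order, at points $\theta_v$ along a Hamiltonian path of this grid. For the $j$-th edge $e$ leaving $v$, let $\theta_e$ be $\theta_v$ shifted by $j\sqrt\Delta/16$ in the first coordinate. Then $|\theta_e-\theta_v|\le\sqrt\Delta/2$, and distinct points $\theta_e$ are at least $\sqrt\Delta/16$ apart. Set
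$$g(e,k)=\big(\theta_e,\,1+(k-\tfrac14)\Delta\big),\qquad G(e,k)=B(g(e,k),\Delta/4).$$
The discs of radius $\Delta/4$ around the points $\theta_e$ are at least $\sqrt\Delta/32$ apart, and the gates are disjoint.

Let $H(\theta,h)$ be the letter of the edge whose point $\theta_e$ is nearest to $\theta$, with ties broken in a fixed order. Let $p$ fail exactly on the gates of bad edges. Let $\operatorname{lev}(\theta,h)$ be the least integer $k\ge0$ with $h\le1+k\Delta+\varepsilon$. Heights in $G(e,k)$ lie in $[1+(k-\frac12)\Delta,\,1+k\Delta]$, so (a) holds.

**Dynamics.** We define $f(x,u)=(f_1(\theta),f_2(x,u))\in[0,1]^d$. On the disc around $\theta_e$, let $f_1=\theta_v$, where $e$ ends in $v$. There $|f_1(\theta)-\theta|\le60\sqrt\Delta$. By the separation of the discs, $f_1$ is $(1+120\cdot32)$-Lipschitz on their union. Kirszbraun's theorem extends it to $\mathbb R^{d-1}$ with the same constant. We compose the extension with the projection onto $[0,1]^{d-1}$.

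Let $f_2(x,u)$ be the projection onto $[0,1]$ of
$$h-1-\tfrac74\Delta+\sum_{k=1}^L\ \sum_{e\text{ open for }(k,u)}\max\{0,\ 2\Delta-8|x-g(e,k)|\}.$$
The summands are supported on disjoint gates, so $f_2$ is $9$-Lipschitz in $x$. Also $F(x,u)=f(x,u)+\mathbb B\subseteq X$.

**Proof of (b).** Let $e$ end in $v$. Then $f(g(e,k),u)=(\theta_v,k\Delta)$. Its squared distance from $g(e',k)$ is at most $\Delta/4+(1-\Delta/4)^2\le1$.

**Proof of (c).** Write $x'=(\theta',h')$ and $k=\operatorname{lev}(x)$. Since $h'\le f_2(x,u)+1+\varepsilon$, the bound $f_2(x,u)\le j\Delta$ implies $\operatorname{lev}(x')\le j$ for any $j\in\mathbb N$.

If $x$ lies in an open gate, this gate belongs to layer $k$, and the formula gives $f_2(x,u)\le k\Delta$. Otherwise the sum vanishes, and
$$f_2(x,u)\le\max\{0,\,k\Delta+\varepsilon-\tfrac74\Delta\}\le\max\{0,k-1\}\,\Delta .$$
This proves the first two assertions.

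For the third, let $e$ end in $v$, so that $f_1(\theta)=\theta_v$. As $x'\in G(e',k)$, we have $h'-f_2(x,u)\ge1-\Delta/2$. Therefore
$$|\theta'-\theta_v|^2\le(1+\varepsilon)^2-(1-\Delta/2)^2\le2\Delta .$$
If $e'$ started at another vertex, we would have $|\theta'-\theta_v|\ge3\sqrt\Delta-\sqrt\Delta/2-\Delta/4\ge2\sqrt\Delta$, a contradiction. ∎

### D. Proof of Thm. 4

Let $\Delta,\nu$ be as in Lem. 4, and put $m=\lfloor\nu/3\rfloor=\Theta(\varepsilon^{-(d-1)/2})$. For a residue $i$, write $\|i\|$ for its cyclic distance from $0$. A *walk in layer $k$* over $y_0u_0y_1u_1\ldots$ is a sequence of consecutive edges whose $t$-th edge has letter $y_t$ and is open for $(k,u_t)$. By Lem. 4(a) and (b), the gate centers of a walk form a path of $S$, provided the first one is initial. The plants of Lem. 4 never block.

**Part (i).** Take $L=1$, $Y=\{0,1\}$ and $V=(\mathbb Z_m\times\{0,1\})\cup\{\star\}$. For each letter $y$, the edges are:

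- $(i,b)\to(i+1,b)$ for $i\ne0$, and $(0,b)\to(1,y)$, always open;
- $(0,b)\to\star$, open iff $u\ne b$;
- $\star\to\star$, always open and bad.

The function with value $\|i\|$ at $(i,b)$ and $0$ at $\star$ shows that the graph is thin. Also $|V|\le\nu$ for small $\varepsilon$. Apply Lem. 4, and let $X_0$ consist of the gate centers of all edges leaving vertices $(i,0)$.

Put $y_t=0$ for $t<0$. If a walk from some $(i,0)$ is at $(0,b)$ at time $t$, then $b=y_{t-m}$. Under the controller $u_t=y_{t-m}$, no such walk reaches $\star$. By Lem. 4(c), a path of $S_\varepsilon$ that reaches a bad gate has had level $1$ throughout, and has followed such a walk to $\star$. Hence this controller belongs to $\mathcal W(S_\varepsilon,\Box p)$.

Conversely, fix any output sequence and any $t\in[0;m-1]$. The walk from $(-t,0)$ that avoids $\star$ is at $(0,y_t)$ at time $t+m$. If $u_{t+m}\ne y_t$, it can continue to $\star$ and violate $\Box p$. So every controller in $\mathcal W(S,\Box p)$ satisfies $u_{t+m}=y_t$. After reading a word of length $m$, it must reproduce that word while reading $m$ zeros. The $2^m$ words therefore lead to distinct memory states.

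**Part (ii): the graph.** Let $L=\lfloor1/\Delta\rfloor$ and $\ell=\lceil\log_2L\rceil$. Give the layers distinct addresses $a^k=a^k_0\ldots a^k_{\ell-1}\in\{0,1\}^\ell$. The outputs are the bits $0,1$ and three *commands* $\mathsf{rot},\mathsf{swap},\mathsf{ask}$.

The vertices are the triples $(i,j,b)\in\mathbb Z_m\times\mathbb Z_\ell\times\{0,1\}$ with $(j,b)=(0,0)$ unless $i\in\{0,1\}$. We call $i$ the *position*. The pair $(j,b)$ checks an address. The following edges are open for $(k,u)$.

- On a bit $y$: a loop at $(i,0,0)$ if $i\notin\{0,1\}$. If $i\in\{0,1\}$, the edge $(i,j,b)\to(i,j+1,b')$, where $b'=1$ iff $y=a^k_j$ and ($j=0$ or $b=1$).
- On $\mathsf{rot}$: $(i,0,b)\to(i+1,0,0)$.
- On $\mathsf{swap}$: $(i,0,0)\to(i,0,0)$ and $(i,0,1)\to(1-i,0,0)$.
- On $\mathsf{ask}$: $(i,0,b)\to(i,0,0)$, and the bad edge $(u,0,1)\to(1-u,0,0)$.

Let $E$ consist of all edges that are open for some $(k,u)$. Every vertex has at most $4+1+1+2=8$ outgoing edges, and $\|i\|+\|j\|$ witnesses thinness. For small $\varepsilon$ we have $|V|=m-2+4\ell\le\nu$. Apply Lem. 4 and set $X_0=X$.

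**Part (ii): solvability with margin $\varepsilon$.** Call a command *addressed to $k$* if the maximal block of bits just before it has length a positive multiple of $\ell$ and ends in $a^k$. A command is addressed to at most one layer.

For each layer, the controller stores an assignment of the ranks $1,\ldots,m$ to the $m$ positions, one rank each. It acts as follows.

- On $\mathsf{rot}$, it moves the rank of position $i$ to position $i+1$, for all $i$ and in every layer.
- On a $\mathsf{swap}$ addressed to $k$, it exchanges the ranks of positions $0$ and $1$ in layer $k$.
- On an $\mathsf{ask}$ addressed to $k$, it outputs whichever of the positions $0,1$ has the higher rank in layer $k$.

Its output is $0$ whenever it is not specified above.

Consider a closed-loop path of $S_\varepsilon$. By Lem. 4(c), its level is eventually a constant $k$. If $k=0$, it eventually avoids all gates, so it satisfies $\Diamond\Box p$. If $k\ge1$, a tail of the path follows a walk in layer $k$.

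Commands can be taken only with $j=0$, and they reset $(j,b)$. So at every command of this walk after the first, $b=1$ holds iff the position is $0$ or $1$ and the command is addressed to $k$. After the first command, therefore, every edge that is not bad preserves the rank of the walk's position, and every bad edge lowers it. The walk has finitely many bad edges, and the path satisfies $\Diamond\Box p$.

**Part (ii): the memory bound.** Call the words $\mathsf{rot}$, $a^k\mathsf{swap}$ and $a^k\mathsf{ask}$ *moves*. Following the edges that are not bad, a sequence $w$ of moves permutes the vertices $(i,0,0)$ in each layer, independently of the inputs. This defines an element $\pi(w)$ of the product $\mathfrak S_m^L$ of symmetric groups, with $\pi(ww')=\pi(w')\pi(w)$.

The map $\pi$ is onto. Indeed, $\pi(a^k\mathsf{swap})$ is the transposition $(0\ 1)$ in layer $k$ alone. Its conjugates by powers of $\pi(\mathsf{rot})$ generate all permutations of that layer.

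Take a finite Mealy machine in $\mathcal W(S,\Diamond\Box p)$. Choose a memory state $z$ that is reachable by moves and lies in a bottom strongly connected component of the graph that moves induce on memory states. Let
$$\Gamma=\{\pi(w)\mid w\text{ is a sequence of moves leading from }z\text{ to }z\}.$$
This is a submonoid of a finite group, hence a subgroup. We claim that it is trivial.

Suppose instead that $\gamma\in\Gamma$ has $\gamma_k(i)=i'\ne i$ in some layer $k$. Starting at $z$, play moves that take $\{i,i'\}$ to $\{0,1\}$ in layer $k$. Then play $a^k\mathsf{ask}$, and then play moves that return to $z$. Call the whole sequence $w$, and put $\beta=\pi(w)\in\Gamma$.

Whichever input the machine chooses at this $\mathsf{ask}$, it opens a bad edge. So along $w$ there is a walk in layer $k$ that uses a bad edge and leads either from position $i$ to $\beta_k(i')$, or from $i'$ to $\beta_k(i)$. In the first case, append a loop at $z$ with permutation $\gamma^{-1}\beta^{-1}\in\Gamma$. In the second case, append one with permutation $\gamma\beta^{-1}\in\Gamma$. In both cases the memory returns to $z$, and the walk returns to its starting vertex after using a bad edge.

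The moves leading from the initial memory state to $z$ act as a permutation, so some walk along them reaches this starting vertex. Since $X_0=X$, repeating the loop gives a closed-loop path of $S$ on which $p$ fails infinitely often. This contradiction proves the claim.

Now suppose $w$ and $w'$ lead from $z$ to the same memory state. Choose $w''$ leading from there back to $z$. Both $\pi(w'')\pi(w)$ and $\pi(w'')\pi(w')$ are the identity, so $\pi(w)=\pi(w')$. As $\pi$ is onto, the machine has at least $(m!)^L$ states. Since $d\ge2$,
$$L\log(m!)=\Omega\big(\varepsilon^{-(d+1)/2}\log(1/\varepsilon)\big).$$

**Part (iii).** Use the plant of Part (ii), and let $\widehat S$ have $s$ states. The automaton construction in the proof of Thm. 3(i) applies to every abstraction. Together with Lem. 3, it gives a controller in $\mathcal W(\widehat S,\psi)\subseteq\mathcal W(S,\psi)$ with $2^{O(s\log(2s))}$ memory states. By Part (ii),
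$$s\log(2s)=\Omega\big(\varepsilon^{-(d+1)/2}\log(1/\varepsilon)\big).$$
Either $s\ge\varepsilon^{-(d+1)/2}$, or $\log(2s)=O(\log(1/\varepsilon))$. In both cases $s=\Omega(\varepsilon^{-(d+1)/2})$. ∎
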